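\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\MLd}{\mathcal{ML}(\mathsf{def})}
\newcommand{\E}{\mathsf{E}}
\newcommand{\down}{{\downarrow}}
\newcommand{\HLE}{\mathcal{HL}(\E,\down)}
\newcommand{\HLd}{\mathcal{HL}(\down)}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}

\title{When Are Hybrid Logics Fragments of\\ Relation-Changing Logics?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modal logics with an operator that deletes, adds or swaps one edge are known to
be proper fragments of the hybrid logic $\HLE$. We ask whether stronger operators
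of the same three kinds can close the gap. We allow every operator that selects
finitely many states and then deletes, adds or swaps finitely many sets of edges,
one set after another, where the states and the sets are specified by first-order
formulas about the frame. We prove that, over an elementary class of frames, the
resulting logic is as expressive as $\HLE$ if and only if the class does not
contain the countable random frame. In particular, no family of such operators
captures hybrid logic over all frames, while together they do capture it over
transitive, over reflexive and over symmetric frames.
\end{abstract}

\section{Introduction}

A modal formula explores a graph one step at a time, and keeps no record of where
it has been. There are two well-studied ways of giving it a memory. Hybrid
logics~\cite{AtC,BS} let the formula name the current state with the binder
$\down$, and recognize that state later. Dynamic logics let the formula alter the
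graph, so that the past leaves traces in the model. The standard example is van
Benthem's Sabotage Logic~\cite{vB}, which describes games where one player travels
through a network while the other removes its links.

Areces, Fervari and Hoffmann~\cite{AFH12,AFH15} studied six operators of the
second sort, which delete, add or swap a single edge, locally or globally. They
also set up a general framework in which an operator is a way of updating pointed
frames. With Martel, they translated the six logics into $\HLE$, hybrid logic with
the binder and the universal modality, and used pairs of small bisimilar models to
show that none of the translations can be reversed~\cite{AFHM16,AFHM18}. Aucher,
van Benthem and Grossi~\cite{AvBG} characterized global sabotage as a fragment of
first-order logic, and Li~\cite{Li} related hybrid logic to a modality that deletes
a definable set of links. If the \emph{valuation} may be changed, the binder is
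easy to simulate~\cite{ABFH}.

The authors of~\cite{AFHM16} attribute the gap to the precision that names
provide, and they note that their six operators are only a sample. This suggests a
question that, to our knowledge, has not been considered. Is the gap caused by the
choice of sample, or does it remain however we delete, add and swap edges?

We answer this question for first-order definable operators. Our logic $\MLd$ has
every operator that selects finitely many states and runs a finite sequence of
deletions, additions and swaps of definable, possibly infinite, sets of edges. Like
the six original operators, these operators inspect the frame but not the
valuation. Parameterized definable changes of this kind are also used in dynamic
complexity~\cite{SVZ}. The main result is the following.

\begin{quote}
\emph{Over an elementary class of frames, $\MLd$ is as expressive as $\HLE$ if and
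only if the class does not contain the countable random frame.}
\end{quote}

So the gap cannot be closed in general, but a single frame is responsible for it.
For the positive half we show that every frame that is not random has room to
store names. The idea that a full memory is either random or compressible is
familiar from catalytic computation~\cite{Mertz}. The negative half would be easy
for the six original operators, since they turn random frames into random frames.
But $\MLd$ can destroy randomness in one step, and from then on it has the whole
power of hybrid logic. We build a model in which the information lost in that step
always matters. The construction uses Fra\"iss\'e's amalgamation
method~\cite{Hodges}, and is close in spirit to counterexamples to graph
reconstruction for infinite graphs~\cite{Fisher}.

Section~\ref{sec:ops} defines the operators, and Section~\ref{sec:hyb} recalls
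hybrid logic and random frames. The translation from hybrid logic is given in
Section~\ref{sec:trans} and the separation in Section~\ref{sec:sep}.
Section~\ref{sec:classes} combines them, and Section~\ref{sec:final} lists what
remains open.

\section{Definable Relation-Changing Operators}\label{sec:ops}

A \emph{frame} is a pair $\tup{W,R}$ with $W\neq\emptyset$ and
$R\subseteq W\times W$. We say that $s$ \emph{sees} $t$ if $sRt$. A \emph{model}
$\tup{W,R,V}$ adds a valuation of the propositional symbols. A \emph{frame
formula} is a first-order formula with equality whose only non-logical symbol is
$R$. Definability always refers to frame formulas.

\begin{definition}[Programs]
An \emph{instruction} has the form $\mathsf{del}\,\theta$, $\mathsf{add}\,\theta$
or $\mathsf{swap}\,\theta$, where $\theta(\bar z,s,t)$ is a frame formula. Given a
frame $\tup{W,R}$ and a tuple $\bar a$ of states, let
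$D=\{(s,t)\mid\tup{W,R}\models\theta(\bar a,s,t)\}$. The three instructions
replace $R$ by
\[
R\setminus D,\qquad R\cup D,\qquad (R\setminus D)\cup(R\cap D)^{-1},
\]
respectively. A \emph{program} $\pi$ is a finite, possibly empty, sequence of
instructions with the same variables $\bar z$. We write $\pi(R,\bar a)$ for the
result of running them in order, each in the frame left by the previous ones.
\end{definition}

\begin{definition}[Syntax and semantics]
The formulas of $\MLd$ are given by
\[
\varphi::=\bot\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\tup{\gamma,\pi}\varphi,
\]
where $p$ is a propositional symbol, $\gamma(\bar z)$ is a frame formula and $\pi$
is a program, both in variables $\bar z=z_0,\dots,z_k$ for some $k\geq1$. We put
$\tup{W,R,V},w\models\tup{\gamma,\pi}\varphi$ iff there is a tuple $\bar a$ with
\[
a_0=w,\qquad\tup{W,R}\models\gamma(\bar a),\qquad
\tup{W,\pi(R,\bar a),V},a_1\models\varphi .
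\]
\end{definition}

Thus $z_0$ and $z_1$ are the old and the new point of evaluation. If $\epsilon$ is
the empty program, then $\Diamond$ is $\tup{R(z_0,z_1),\epsilon}$ and the
existential modality $\E$ is $\tup{\top,\epsilon}$. Local sabotage and global swap
are
\[
\tup{R(z_0,z_1),\ \mathsf{del}\,(s=z_0\wedge t=z_1)}\quad\text{and}\quad
\tup{z_1=z_0\wedge R(z_2,z_3),\ \mathsf{swap}\,(s=z_2\wedge t=z_3)},
\]
and the other four operators of~\cite{AFHM16} are similar. We can also isolate a
state, reverse all edges that lie on a triangle, or test any first-order property
of the frame.

\section{Hybrid Logic and Random Frames}\label{sec:hyb}

The logic $\HLd$ extends basic modal logic with nominals and the binder: $\down
x.\varphi$ holds at $w$ if $\varphi$ holds at $w$ once $x$ is made true at $w$
only. We assume that all nominals occur bound. Adding $\E$ gives $\HLE$, which is
as expressive as first-order logic with one free variable, over $R$ and the
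propositional symbols~\cite{AtC,BS}.

For a class $\cC$ of frames, we write $\mathcal L\leq_\cC\mathcal L'$ if each
formula of $\mathcal L$ agrees with some formula of $\mathcal L'$ at all states of
all models whose frame is in $\cC$. The relation $\pi(R,\bar a)$ is uniformly
definable from $R$ and $\bar a$. Substituting its definition for $R$ extends the
standard translation to $\MLd$. Hence $\MLd\leq_\cC\HLE$ for every $\cC$, and our
question concerns the converse.

\begin{definition}[Types and cells]
The \emph{link} of a pair $(s,t)$ of distinct states is the pair of truth values
of $sRt$ and $tRs$. Let $A\subseteq W$ be finite. The \emph{type} of $s\notin A$
over $A$ records whether $sRs$, and the link of $(s,a)$ for each $a\in A$. Each of
the $2\cdot4^{|A|}$ possible types has a \emph{cell}, the set of states outside
$A$ that have this type. A frame is \emph{random} if all cells over all finite
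sets are non-empty or, equivalently, infinite.
\end{definition}

We use the following classical facts~\cite{Fagin,Gaifman,Hodges}. The random
frames are the models of a complete, decidable theory with quantifier elimination.
Every isomorphism between finite subframes of two countable random frames extends
to an isomorphism between the frames. In particular, there is one countable random
frame up to isomorphism. In that frame, a relation is definable with parameters
from a finite set $X$ iff it is invariant under the automorphisms that fix $X$
pointwise, and every state outside $X$ has an infinite orbit under these
automorphisms.

We call a frame sentence \emph{null} if it is false in the countable random frame.
By the zero--one law~\cite{Fagin}, this happens iff the proportion of frames on
$\{1,\dots,n\}$ that satisfy it tends to $0$.

\section{Translation from Hybrid Logic}\label{sec:trans}

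To simulate a binder we have to store a state in the accessibility relation
without losing the relation itself. A finite cell offers space for this. The
difficulty is that a frame may have infinitely many finite cells, and later we
must find the one that we used.

\begin{definition}[Recodings]
A \emph{recoding} of a relation $R$ on $W$ is a relation $S=\pi(R,\bar a)$, for
some tuple $\bar a$ and some program $\pi$ without swaps, such that $R$ is
definable with parameters in $\tup{W,S}$.
\end{definition}

A recoding of a recoding is a recoding, and so is the result of changing finitely
many edges. Our first lemma gathers many small amounts of free space at one state.

\begin{lemma}\label{lem:compress}
In a frame $\tup{W,S}$, let $U$ be the cell of a type $\tau$ over a finite set
$K$, and let $z\notin K$. Let $P_1,P_2,\dots$ be infinitely many pairwise disjoint
subsets of $W\setminus K$ of the same finite size $r\geq1$. Suppose that for each
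$j$, some type over $K\cup P_j$ that extends $\tau$ has a finite cell. Then there
are a finite set $Z\subseteq W\setminus K$ and a recoding $S'$ of $S$ such that:
\begin{enumerate}
\item[(a)] $S'$ differs from $S$ only in edges between $Z$ and $U\setminus Z$;
\item[(b)] in $S'$, all but finitely many states of $U$ see $z$ and are not seen
by $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that no $P_j$ contains $z$. Choose $n$ with $4(4^r-1)^n\leq4^{rn}$
and let $Z=\{z\}\cup P_1\cup\dots\cup P_n$. Obtain $U'$ from $U$ by removing $Z$
and the finite cells that belong to $P_1,\dots,P_n$. The \emph{pattern} of $u\in
U'$ is the list of its links to $Z$, a vertex of the cube $\{0,1\}^{2|Z|}$. On
each $P_j$, one list of links does not occur. So the set $O$ of patterns that
occur has at most $4(4^r-1)^n$ elements. There are $4^{rn}$ patterns that say
``$u$ sees $z$ and $z$ does not see $u$''. Let $O'$ consist of $|O|$ of them.

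Put a token on each vertex in $O$. Sliding a token to an adjacent empty vertex is
achieved by one instruction, which adds, or deletes, one specified edge for every
state of $U'$ with the given pattern. The set $U'$ keeps its definition with
parameters, because no loop and no edge at $K$ changes. The opposite slide undoes
the instruction, so the result is a recoding.

It remains to move the tokens from $O$ to $O'$. Take a simple path in the cube
from a vertex of $O\setminus O'$ to a vertex of $O'\setminus O$. Slide the last
token on the path to its end, then the previous token to the place just vacated,
and so on. This decreases $|O\setminus O'|$, and we repeat.
\end{proof}

\begin{lemma}\label{lem:name}
If $\tup{W,R}$ is not random and $w\in W$, then $R$ has a recoding in which both
$R$ and $w$ are definable without parameters.
\end{lemma}

\begin{proof}
Call a finite set \emph{deficient} if some cell over it is finite. Changing
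finitely many edges does not change the deficient sets. Let $m$ be the least size
of a deficient set in any recoding of $R$. For a recoding $S$, let $\cA(S)$ be the
family of its deficient sets of size $m$, and call $S$ \emph{optimal} if
$\cA(S)\neq\emptyset$.

A \emph{sunflower} is an infinite family of sets, any two of which have the same
intersection, called its \emph{kernel}. Every infinite family of sets of a fixed
finite size contains a sunflower~\cite{ER}.

\smallskip\noindent\emph{Step 1: a finite definable set.}
Let $S$ be optimal, and let $K$ be the kernel of a sunflower in $\cA(S)$. By the
pigeonhole principle, infinitely many members of the sunflower have finite cells
whose types extend the same type over $K$. Lemma~\ref{lem:compress} gives a
recoding in which a set $K\cup\{z\}$ is deficient, so $|K|=m-1$. Thus the kernels
of sunflowers in $\cA(S)$, which we call the kernels of $S$, are exactly the sets
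of size $m-1$ that lie in infinitely many members of $\cA(S)$.

There are only finitely many of them. Otherwise some kernels $K_1,K_2,\dots$ form
a sunflower, with kernel $L$ of size less than $m-1$. We can then choose
recursively a subsequence and states $x_j$ such that $K_j\cup\{x_j\}\in\cA(S)$ and
the sets $(K_j\setminus L)\cup\{x_j\}$ are pairwise disjoint. This makes $L$ a
kernel of $S$, which is impossible.

Let $X(S)$ be the union of $\cA(S)$ if this family is finite, and the union of the
kernels of $S$ otherwise. We claim that the finite set $X(S)$ is definable in
$\tup{W,S}$ without parameters. If $\cA(S)$ is finite then, for large $t$, its
members are the sets of size $m$ that have a cell of size at most $t$. Suppose it
is infinite. Only finitely many of its members, say $N$, contain no kernel. So a
set of size $m-1$ that is not a kernel lies in at most $N+|X(S)|$ members of
$\cA(S)$. For large $t$, the kernels are therefore the sets of size $m-1$ that lie
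in more than $N+|X(S)|$ sets of size $m$ with a cell of size at most $t$. Both
conditions are first-order.

\smallskip\noindent\emph{Step 2: a place to write.}
We find an optimal $S$, a set $K\subseteq X(S)$ and a type $\tau$ over $K$, with
cell $U$, such that one of the following holds:
\begin{enumerate}
\item[(A)] $U$ is finite;
\item[(B)] $U$ is infinite, and there is $z\in U\setminus X(S)$ such that all but
finitely many states of $U$ see $z$ and are not seen by $z$.
\end{enumerate}
Start with any optimal $S$. If $\cA(S)$ is finite, any of its members gives (A).
Otherwise, take a sunflower in $\cA(S)$ with kernel $K$ and a cell $U$ over $K$ as
in Step~1. Since $|K|<m$, the cell $U$ is infinite. Apply
Lemma~\ref{lem:compress} with some $z\in U$, obtaining $Z$ and $S'$. The cell $U$
is unchanged, and the members of the sunflower that avoid $Z$ remain deficient. So
$S'$ is optimal and $K\subseteq X(S')$. If $z\notin X(S')$ we have (B) for $S'$.
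If $z\in X(S')$, the deficient set $K\cup\{z\}$ gives (A).

\smallskip\noindent\emph{Step 3: writing.}
Let $X=X(S)$. Let $B$ be a finite set that contains $w$ and parameters defining
$R$ in $\tup{W,S}$. In case (A), put $Y=(B\cup U)\setminus X$. In case (B), choose
a finite set $Y$ of at least three states, disjoint from $X\cup\{z\}$, such that
$X\cup Y\cup\{z\}$ contains $B$ and the finitely many exceptions in (B). Obtain
$S^*$ from $S$ by changing finitely many edges, so that:
\begin{itemize}
\item the edges between distinct states of $X$ form a directed path through $X$,
and likewise for $Y$;
\item every state of $Y$ has type $\tau$ over $K$;
\item in case (B), $z$ and each state of $Y$ see each other.
\end{itemize}
Nothing else is changed. Then $S^*$ is optimal and $X(S^*)=X$. We now argue in
$\tup{W,S^*}$, without parameters. By Step~1, $X$ is definable, and each of its
states is definable by its position on the path. So the set $U^*$ of states
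outside $X$ that have type $\tau$ over $K$ is definable.

In case (A), $U^*=Y$. In case (B), $z$ is seen by all other states of $U^*$, and
$Y$ is the set of states of $U^*\setminus\{z\}$ that $z$ sees. Any other state of
$U^*$ that is seen by all the rest would thus lie in $Y$, which is impossible on a
path with at least three states. So $z$ is definable. In both cases $Y$ is
definable, and so is each of its states. We have now defined every state of $B$
and every endpoint of a changed edge. Hence $S$, $R$ and $w$ are definable.
\end{proof}

The translations of~\cite{AFHM16} carry along a set of pairs of nominals that
describes the modified relation. Ours carries along formulas that recover the
original relation and the values of the variables.

\begin{definition}[Contexts]
A \emph{context} is a tuple $c=(\sigma,\rho,\delta_1,\dots,\delta_n)$ of frame
formulas, where $\rho$ has two free variables, each $\delta_i$ has one, and
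$\sigma$ is a null sentence which implies that each $\delta_i$ defines exactly one
state. In a frame $\tup{W,S}$ that satisfies $\sigma$, we write $\rho^S$ for the
relation and $\bar d^S$ for the tuple of states so defined.
\end{definition}

\begin{theorem}\label{th:pos}
If some null sentence holds in all frames of $\cC$, then $\HLE\leq_\cC\MLd$. No
swap instructions are needed.
\end{theorem}

\begin{proof}
For each first-order formula $\psi(x_1,\dots,x_n)$ and each context $c$ with $n$
states, we construct a formula $\psi^c$ such that, whenever
$\tup{W,S}\models\sigma$ and $u\in W$,
\begin{equation}\label{eq:ctx}
\tup{W,S,V},u\models\psi^c\quad\text{iff}\quad
\tup{W,\rho^S,V}\models\psi(\bar d^S).
\end{equation}

We first show how to name the point of evaluation. For a program $\pi$ without
swaps and frame formulas $\rho',\delta'$, let $\gamma(\bar z)$ say that, in the
frame $\pi(R,\bar z)$, the formula $\rho'$ defines $R$ and $\delta'$ defines
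$\{z_0\}$. This is a frame formula. No frame that satisfies $\sigma$ is random. By
Lemma~\ref{lem:name}, every state $z_0$ of such a frame satisfies $\exists
z_1\dots z_k\,\gamma$ for some triple $(\pi,\rho',\delta')$. By compactness,
finitely many triples $(\pi_j,\rho'_j,\delta'_j)$ suffice. Let $\gamma_j$ be the
corresponding formulas.

Obtain $c_j$ from $c$ by substituting $\rho'_j$ for $R$ in all its components,
appending $\delta'_j$, and adding the conjunct $\exists!x\,\delta'_j(x)$ to the
sentence. The new sentence is null, since the countable random frame has no
definable state. So $c_j$ is a context. If $\psi(\bar x,y)$ has translations
satisfying~\eqref{eq:ctx} for the contexts $c_j$, put
\[
\mathsf{here}(\psi,c)=\bigvee\nolimits_j\tup{\gamma_j,\pi_j}\,\psi^{c_j}.
\]
At a state $u$ of a frame $\tup{W,S}$ that satisfies $\sigma$, at least one of
these operators can be applied. Every application leads to a frame in which $c_j$
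defines $\rho^S$, $\bar d^S$ and $u$. So $\mathsf{here}(\psi,c)$ holds at $u$ iff
$\tup{W,\rho^S,V}\models\psi(\bar d^S,u)$.

Now we define $\psi^c$ by induction on $\psi$, for all contexts at once. If $\psi$
is $R(x_i,x_j)$ or $x_i=x_j$, the right side of~\eqref{eq:ctx} is expressed by a
frame sentence $\xi$, and we take $\tup{\xi,\epsilon}\top$. For $p(x_i)$ we take
$\tup{\delta_i(z_1),\epsilon}p$. The translation commutes with the Boolean
connectives, and $(\exists y\,\psi)^c=\E\,\mathsf{here}(\psi,c)$.

Finally, let $\sigma$ be null and true throughout $\cC$. A hybrid formula with
standard translation $\psi(y)$ is equivalent over $\cC$ to
$\mathsf{here}(\psi,(\sigma,R))$.
\end{proof}

\section{Comparing Expressive Power on the Random Frame}\label{sec:sep}

We now show that the hypothesis of Theorem~\ref{th:pos} cannot be dropped.

\begin{theorem}\label{th:neg}
There is a model on the countable random frame with two states that satisfy the
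same formulas of $\MLd$, but are distinguished by a formula of $\HLd$.
\end{theorem}

The proof has three parts. We show that an update either changes nothing essential
or could also have been performed in a different pointed frame, with the same
result. We then color these pointed frames with $0$ and $1$ in a generic way, and
build a valuation from which a fixed formula reads the color. Finally, we show
that the result of an update gives no information about the color of its origin.

\subsection{Variants of the random frame}

Fix a countable random frame $\tup{W,R_0}$. For a relation $S$ on $W$ and distinct
states $s,t$, the \emph{weight} $|st|_S\in\{0,1,2\}$ is the number of $S$-edges
between them.

\begin{definition}[Variants]
A \emph{variant} is a relation $S$ on $W$ such that $\tup{W,S}$ is random, $S$ is
definable with parameters in $\tup{W,R_0}$, and $|st|_S=|st|_{R_0}$ for all but
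finitely many pairs. For finite $X$, let $G(S,X)$ be the group of automorphisms of
$\tup{W,S}$ that fix $X$ pointwise. For variants $S,T$ we write $S\sim_XT$ if
$G(S,X)=G(T,X)$. We abbreviate $\sim_{\{v\}}$ to $\sim_v$.
\end{definition}

The next lemma collects some standard properties of the random frame in the form
that we need.

\begin{lemma}\label{lem:var}
Let $S,T$ be variants and let $X,Y$ be finite.
\begin{enumerate}
\item[(a)] $S\sim_XT$ iff $T$ is definable in $\tup{W,S}$ with parameters from
$X$. In particular, $S\sim_XT$ for all sufficiently large $X$.
\item[(b)] If $S\sim_XT$, then $|st|_S=|st|_T$ whenever $\{s,t\}\not\subseteq X$.
\item[(c)] If $S\sim_XT$ and $S\sim_YT$, then $S\sim_{X\cap Y}T$.
\item[(d)] If $h$ is a permutation of $W$ and $hS$ is a variant, then so is $hT$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Definability means $G(S,X)\subseteq G(T,X)$. Both frames are random, so the two
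groups have the same finite number of orbits on $W^2$. If the inclusion holds, the
orbits thus coincide. Then $G(T,X)$ preserves $S$, and the groups are equal. For
the last claim, compare $S$ and $T$ with $R_0$.

(b) The pair has an infinite orbit, on which both weights are constant.

(c) Let $\bar u,\bar v\in W^2$ lie in the same orbit of $G(S,X\cap Y)$. We must
show that $\bar u\in T$ iff $\bar v\in T$. To each pair we may apply an element of
$G(S,X)$ and then an element of $G(S,Y)$, since these preserve $T$. In this way we
arrange that all coordinates lie in $X\cap Y$ or outside $X\cup Y$. By randomness,
some pair then lies both in the $G(S,X)$-orbit of $\bar u$ and in the
$G(S,Y)$-orbit of $\bar v$.

(d) The frame $\tup{W,hT}$ is random. The relation $hT$ is definable with
parameters from $hS$, and has the same weights as $hS$ on all but finitely many
pairs.
\end{proof}

By (d), the permutations that map some variant to a variant form a group $\Gamma$,
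which acts on the set of variants. Clearly $S\sim_XT$ iff $hS\sim_{hX}hT$, and
$\pi(hS,h\bar a)=h\,\pi(S,\bar a)$.

\begin{lemma}\label{lem:amb}
Let $S$ be a variant, let $T=\pi(S,\bar a)$, and let $X$ be a finite set containing
the entries of $\bar a$. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] $a_1=a_0$, the relation $T$ is a variant, and $T\sim_{a_0}S$;
\item[(ii)] there is $h\in\Gamma$ with $hT=T$ and $ha_1=a_1$ such that either
$ha_0\notin X$, or $ha_0=a_0$ and $hS\not\sim_XS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the set of entries of $\bar a$.

\smallskip\noindent\emph{Case 1: $T$ is a variant.}
Then $T\sim_AS$. Choose $h\in G(T,\{a_1\})$ with $hA\cap X=\{a_1\}$. If (ii) fails
for this $h$, then $a_0=a_1$ and $hS\sim_XS\sim_XT$. We also have
$hS\sim_{hA}hT=T$. Lemma~\ref{lem:var}(c) gives $hS\sim_{a_0}T$. So $h^{-1}$ is an
automorphism of $hS$, which means that $S=hS$. Hence (i) holds.

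\smallskip\noindent\emph{Case 2: $T$ is not a variant.}
Some instruction in the run turns a variant $Q$, with $Q\sim_AS$, into a relation
$Q^+$ that is not a variant. By quantifier elimination, this instruction acts by
the same rules on all random frames on $W$ that agree with $Q$ on $A^2$:
\begin{itemize}
\item the new relation on $A^2$ is always the same;
\item a state of type $\sigma$ over $A$ receives a type $\alpha(\sigma)$;
\item a pair of distinct states with types $\sigma,\tau$ over $A$ and link $e$
receives a link $\beta_{\sigma\tau}(e)$.
\end{itemize}
A deletion or a swap increases no weight, and an addition decreases no weight. If
$\beta_{\sigma\tau}$ is a bijection, summing over the four links therefore shows
that it preserves weights. In the same way, if $\alpha$ is a bijection, it
preserves the weight of the link to each $a\in A$.

If $\alpha$ and all $\beta_{\sigma\tau}$ were bijections, the instruction would
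permute the types over every finite superset of $A$. Then $Q^+$ would be a
variant. So one of these maps is not injective. We use it to find a variant
$Q'\not\sim_XQ$ that agrees with $Q$ on $A^2$ and that the instruction also turns
into $Q^+$.

Suppose first that $\beta_{\sigma\tau}(e)=\beta_{\sigma\tau}(e')$ with $e\neq e'$.
Choose distinct $s,t\notin X$ with types $\sigma,\tau$ and link $e$, and obtain
$Q'$ by changing this link to $e'$. Then $Q'$ is a variant with the same image
$Q^+$. It is not invariant under $G(Q,X)$, because the orbit of $(s,t)$ is
infinite.

Otherwise all $\beta_{\sigma\tau}$ are bijections, and
$\alpha(\sigma)=\alpha(\sigma')$ for some $\sigma\neq\sigma'$. Choose $s\notin X$
of type $\sigma$. Obtain $Q'$ by giving $s$ the type $\sigma'$ and, for each
$t\notin A\cup\{s\}$ of type $\tau$, replacing the link $e$ of $(s,t)$ by
$\beta_{\sigma'\tau}^{-1}(\beta_{\sigma\tau}(e))$. This change is definable with
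parameters. It permutes the types over every finite superset of $A\cup\{s\}$, and
it alters weights only inside $A\cup\{s\}$. So $Q'$ is a variant, and by
construction its image is $Q^+$. It is not invariant under $G(Q,X)$, because $s$
is the only state whose type over $A$ has changed.

Now take an isomorphism $h$ from $\tup{W,Q}$ to $\tup{W,Q'}$ that fixes $A$
pointwise. Then $h\in\Gamma$. The run of $\pi$ on $hS$ with parameters $\bar a$
passes through $hQ=Q'$ and then $Q^+$, so $hT=\pi(hS,\bar a)=T$. Since
$hS\sim_AQ'\not\sim_XQ\sim_AS$ and $A\subseteq X$, we get $hS\not\sim_XS$. Hence
(ii) holds.
\end{proof}

\subsection{The valuation}

We use five propositional symbols $p,q,r_0,r_1,r_2$, which we call \emph{labels}.
For each label $\ell$, define
\[
H_\ell(y,s):=\ y\neq s\wedge\neg\exists u\,\bigl(\ell(u)\wedge u\neq y\wedge u\neq s
\wedge|uy|=2\wedge|us|=1\bigr).
\]
These formulas refer to the frame only through weights, which are almost the same
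in all variants. Our separating formula is
\begin{multline*}
\Phi(v):=\ \exists x\,\neg\exists y,s,t\,\Bigl(H_p(y,x)\wedge H_q(y,s)\wedge{}\\
\bigl[(H_{r_0}(y,t)\wedge\neg R(s,t))\vee(H_{r_1}(y,t)\wedge R(s,t))
\vee(H_{r_2}(y,t)\wedge t=v)\bigr]\Bigr).
\end{multline*}

A \emph{pointed variant} is a pair $(S,v)$ of a variant and a state. A \emph{fact}
is a triple $(i,s,t)\in\{0,1,2\}\times W^2$. It is \emph{true} in $(S,v)$ if $i=0$
and not $sSt$, or $i=1$ and $sSt$, or $i=2$ and $t=v$. Given two distinct pointed
variants, some fact is true in the first and false in the second.

Informally, $x$ is a code for a pointed variant, and $y$ is an objection that
rejects $x$ if a certain fact is true. The formula $\Phi$ says that some $x$
survives all objections. We choose codes and objections by finite approximations.

\begin{definition}[Patches]
A \emph{patch} $\fp$ consists of a finite set $X\subseteq W$, a $\sim_X$-class
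$\cS$ of variants, and:
\begin{itemize}
\item a partial function $\lambda$ from $X$ to labels;
\item a coloring $\chi:\cS\times X\to\{0,1\}$ with $\chi(S,v)=\chi(T,v)$ whenever
$S\sim_vT$;
\item a partial function $\kappa$ from $X$ to $\chi^{-1}(1)$;
\item a partial function $\nu$ on $X$, with values $\nu(y)=(x,i,s,t)$ where
$x,s,t\in X\setminus\{y\}$, such that the fact $(i,s,t)$ is false in $\kappa(x)$
if $\kappa(x)$ is defined.
\end{itemize}
If $\nu(y)=(x,i,s,t)$, then $(p,y,x)$, $(q,y,s)$ and $(r_i,y,t)$ are \emph{bans}
of $\fp$. A state $u\notin\{y,s\}$ \emph{breaks} a ban $(\ell,y,s)$ in $S$ if it
has label $\ell$, $|uy|_S=2$ and $|us|_S=1$. A state is \emph{plain} if $\lambda$,
$\kappa$ and $\nu$ are undefined on it.

We write $\fp\sqsubseteq\fq$ if $X_\fp\subseteq X_\fq$ and
$\cS_\fp\subseteq\cS_\fq$, the functions of $\fp$ are the restrictions of those of
$\fq$ to $X_\fp$ and $\cS_\fp\times X_\fp$, and no state of $X_\fq\setminus X_\fp$
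breaks a ban of $\fp$ in a variant $S\in\cS_\fp$.
\end{definition}

By Lemma~\ref{lem:var}(b), the last condition does not depend on the choice of
$S\in\cS_\fp$. The relation $\sqsubseteq$ is transitive, and $\Gamma$ acts on
patches preserving it. We write $G_\fp$ for $G(S,X_\fp)$, where $S\in\cS_\fp$.
This group fixes $\fp$.

If $(S,v)\in\cS\times X$ and $T\sim_vS$, then $(T,v)\in\cS\times X$. So we can
extend a patch to any larger finite set by making the new states plain and giving
all new pointed variants one color of our choice. We call this a \emph{plain
extension}. In other extensions below, new pointed variants get color $0$.

\begin{lemma}\label{lem:amalg}
If $\fp\sqsubseteq\fq_1$ and $\fp\sqsubseteq\fq_2$, then $\fq_1$ and $g\fq_2$ have
a common extension for some $g\in G_\fp$.
\end{lemma}

\begin{proof}
Let $X=X_\fp$ and $S\in\cS_\fp$. By randomness, after moving $\fq_2$ by an element
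of $G_\fp$, we may assume that the domains $Y_1,Y_2$ of $\fq_1,\fq_2$ intersect in
$X$, and that no $S$-edge joins $Y_1\setminus X$ and $Y_2\setminus X$. By
Lemma~\ref{lem:var}(c), the pointed variants colored by both patches are those of
$\fp$. So we can take the union of their functions, with domain $Y_1\cup Y_2$ and
the class of $S$, and give color $0$ to the remaining pointed variants. The result
is a patch. In particular, the condition on $\nu(y)$ holds because it refers only
to the patch $\fq_j$ that contains $y$.

Suppose that $u\in Y_2\setminus X$ breaks a ban $(\ell,y,s)$ of $\fq_1$ in $S$.
Then $u$ is joined to $y\in Y_1$, so $y\in X$ and the ban belongs to $\fp$. This
contradicts $\fp\sqsubseteq\fq_2$. Hence the union extends $\fq_1$, and by symmetry
it extends $\fq_2$.
\end{proof}

There are countably many patches. List all pairs $\fp\sqsubseteq\fq$, each
infinitely often. We build a chain $\fp_0\sqsubseteq\fp_1\sqsubseteq\cdots$, with
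domains $X_n$ and classes $\cS_n$, starting from any patch with $R_0\in\cS_0$. At
stage $n$, if the $n$-th pair has $\fp\sqsubseteq\fp_n$, we pass to a common
extension of $\fp_n$ and some $g\fq$, by Lemma~\ref{lem:amalg}. We then take a
plain extension that contains the $n$-th state of $W$. Call a patch
\emph{realized} if some $\fp_n$ extends it. The construction ensures:
\begin{equation}\tag{$*$}
\text{if $\fp$ is realized and $\fp\sqsubseteq\fq$, then $g\fq$ is realized for
some $g\in G_\fp$.}
\end{equation}
From now on, $\lambda,\chi,\kappa,\nu$ denote the unions of the functions along the
chain. By Lemma~\ref{lem:var}(a), every pointed variant has a color. Let
$V(\ell)=\lambda^{-1}(\ell)$ for each label $\ell$, let all other symbols be false
everywhere, and write $\mathcal M_S=\tup{W,S,V}$.

\begin{lemma}\label{lem:read}
For every pointed variant $(S,v)$, we have $\mathcal M_S\models\Phi(v)$ iff
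$\chi(S,v)=1$.
\end{lemma}

\begin{proof}
Throughout, we take $n$ so large that $S\in\cS_n$ and that $X_n$ contains the
states already chosen.

We first claim that $\mathcal M_S\models H_\ell(y,s)$ only if $(\ell,y,s)$ is a
ban. Suppose that $y\neq s$ and that it is not a ban. Choose $u\notin X_n$ with
$|uy|_S=2$, $|us|_S=1$ and no other $S$-edges to or from $X_n$, and give it the
label $\ell$. It breaks no ban of $\fp_n$, so we obtain an extension of $\fp_n$.
By $(*)$, a copy of this extension is realized, and it refutes $H_\ell(y,s)$.

Let $\chi(S,v)=1$. Extend $\fp_n$ by an unlabeled state $x$ with
$\kappa(x)=(S,v)$. By $(*)$, such a state exists in the chain. Suppose that $y,s,t$
satisfy the matrix of $\Phi$ for this $x$, using the disjunct with $r_i$. By the
claim, $\nu(y)=(x,i,s,t)$. But the fact $(i,s,t)$ is true in $\kappa(x)$, which the
definition of a patch forbids. So $x$ witnesses $\Phi(v)$.

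Let $\chi(S,v)=0$ and $x\in W$. Then $\kappa(x)$ is undefined or different from
$(S,v)$. Choose a fact $(i,s,t)$ that is true in $(S,v)$, and false in $\kappa(x)$
if the latter is defined. Extend $\fp_n$ by an unlabeled state $y$ that has no
$S$-edges to or from $X_n$, with $\nu(y)=(x,i,s,t)$. By $(*)$, we may assume that
this extension is realized. No state breaks the three new bans in $S$: those in
$X_n$ are not joined to $y$, and the others are covered by the definition of
$\sqsubseteq$. So $H_p(y,x)$, $H_q(y,s)$ and $H_{r_i}(y,t)$ hold, and $x$ does not
witness $\Phi(v)$.
\end{proof}

\subsection{Indistinguishability}

Call two pointed variants $(S,v)$ and $(S',v')$ \emph{similar} if $v$ and $v'$ are
plain, and $vSv$ iff $v'S'v'$.

\begin{lemma}\label{lem:iso}
If $(S,v)$ and $(S',v')$ are similar and have the same color, then the pointed
models $\mathcal M_S,v$ and $\mathcal M_{S'},v'$ are isomorphic.
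\end{lemma}

\begin{proof}
We go back and forth. A position is a pair $(\fp,h)$, where $h$ is an isomorphism
from the frame $\tup{W,S}$ to the frame $\tup{W,S'}$, we have $S\in\cS_\fp$, and
both $\fp$ and $h\fp$ are realized. The restriction of $h$ to $X_\fp$ then
preserves edges and labels.

For the initial position, take any frame isomorphism $h$ with $hv=v'$. Let $\fp$
have domain $\{v\}$, the $\sim_v$-class of $S$, constant color $\chi(S,v)$, and $v$
plain. It has no bans, and by hypothesis both $\fp$ and $h\fp$ are realized.

Given a position $(\fp,h)$ and a state $a$, choose $n$ with $\fp\sqsubseteq\fp_n$
and $a\in X_n$. Then $h\fp\sqsubseteq h\fp_n$. By $(*)$, $gh\fp_n$ is realized for
some $g\in G(S',hX_\fp)$. So $(\fp_n,gh)$ is a position, its domain contains $a$,
and $gh$ agrees with $h$ on $X_\fp$. The step back is symmetric. The union of the
finite restrictions is the required isomorphism.
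\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
We show by induction on formulas of $\MLd$ that $\mathcal M_S,v$ and
$\mathcal M_{S'},v'$ agree whenever $(S,v)$ and $(S',v')$ are similar, whatever
their colors. Plain states satisfy no propositional symbol, and the Boolean cases
are immediate. By symmetry, it remains to transfer a formula
$\tup{\gamma,\pi}\varphi$ from $\mathcal M_S,v$ to $\mathcal M_{S'},v'$. Let $\bar
a$ witness it, and put $T=\pi(S,\bar a)$. So $a_0=v$ and
$\tup{W,T,V},a_1\models\varphi$. Choose $n$ such that $S\in\cS_n$ and $X_n$
contains the entries of $\bar a$, and apply Lemma~\ref{lem:amb} with $X=X_n$.

In case (i), take an isomorphism $f$ from $\tup{W,S}$ to $\tup{W,S'}$ with
$fv=v'$. The tuple $f\bar a$ satisfies $\gamma$ in $\tup{W,S'}$ and leads to
$(fT,v')$. This is a pointed variant similar to $(T,v)$, so it satisfies $\varphi$
by the induction hypothesis.

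In case (ii), the pointed variant $(hS,hv)$ is not in $\cS_n\times X_n$. Take a
plain extension $\fq$ of $\fp_n$ that gives it the color $\chi(S',v')$. By $(*)$,
$g\fq$ is realized for some $g\in G(S,X_n)$. Put $f=gh$. The relation $T$ is
definable from $S$ with parameters in $X_n$, so $fT=T$. Also $fa_1=a_1$. Hence
$f\bar a$ satisfies $\gamma$ in $\tup{W,fS}$ and leads to the same pointed model
$\tup{W,T,V},a_1$. Therefore
\[
\mathcal M_{fS},fv\models\tup{\gamma,\pi}\varphi .
\]
The state $fv$ is either $v$ or a new state of $g\fq$, so it is plain. Thus
$(fS,fv)$ is similar to $(S',v')$ and has the same color. By Lemma~\ref{lem:iso},
the formula holds at $\mathcal M_{S'},v'$. This completes the induction.

Applying $(*)$ to two plain extensions of $\fp_0$, we find plain states $w,w'$
without $R_0$-loops such that $\chi(R_0,w)=1$ and $\chi(R_0,w')=0$. In
$\mathcal M_{R_0}$ they satisfy the same formulas of $\MLd$. By
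Lemma~\ref{lem:read}, $\Phi$ holds at $w$ and fails at $w'$.

Finally, in a random frame every state reaches every state in exactly two steps.
So $\E$ is equivalent to $\Diamond\Diamond$ there, and $\Phi$ can be written in
$\HLd$.
\end{proof}

\section{Classes of Frames}\label{sec:classes}

A class of frames is \emph{elementary} if it is axiomatized by a set of frame
sentences. For such classes, the two theorems fit together exactly.

\begin{theorem}\label{th:main}
For an elementary class $\cC$ of frames, the following are equivalent:
\begin{enumerate}
\item $\MLd$ and $\HLE$ have the same expressive power over $\cC$;
\item $\HLd\leq_\cC\MLd$;
\item $\cC$ does not contain the countable random frame.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Theorem~\ref{th:neg}. If (3)
holds, then some axiom of $\cC$ is null, and Theorem~\ref{th:pos} gives (1).
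\end{proof}

Taking the class of all frames answers the question of the introduction.

\begin{corollary}
Over all frames, $\MLd$ is strictly less expressive than $\HLE$. No set of its
operators, finite or infinite, expresses all of $\HLd$.
\end{corollary}

The facts recalled in Section~\ref{sec:hyb} turn Theorem~\ref{th:main} into an
effective test.

\begin{corollary}
Let $\cC$ be defined by one frame sentence. Then $\HLE\leq_\cC\MLd$ iff the
proportion of frames on $\{1,\dots,n\}$ that belong to $\cC$ tends to $0$. Given
the sentence, this is decidable.
\end{corollary}

Every finite frame is an induced subframe of the countable random frame. So
Theorem~\ref{th:pos} applies to every class, elementary or not, that omits some
finite induced subframe. This covers reflexive, symmetric and transitive frames.
It also covers linear frames, transitive trees, $S5$ frames, complete frames and
frames of bounded width, for which decidability results were obtained
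in~\cite{AFHM16}.

Our last corollary explains why Theorem~\ref{th:neg} cannot be proved with a pair
of finite models, as the separations in~\cite{AFHM16} were.

\begin{corollary}
If two pointed models agree on $\MLd$ but not on $\HLE$, then both frames are
random, and hence infinite.
\end{corollary}

\begin{proof}
The two frames satisfy the same frame sentences, since $\MLd$ can test them. If
one frame is not random, both satisfy a common null sentence, and
Theorem~\ref{th:pos} applies.
\end{proof}

\section{Final Remarks}\label{sec:final}

Names can simulate definable changes to the accessibility relation on every frame.
We have shown that definable deletions, additions and swaps can simulate names
over an elementary class precisely when the class omits the random frame. A
relation-changing logic has to keep its memory in the relation that it is
describing, and on the random frame it cannot do so without losing information.

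Two cases remain open. The first is the class of all finite frames. It is not
elementary and satisfies no null sentence, while the model in
Theorem~\ref{th:neg} is infinite. So neither theorem applies to it. The second
concerns instructions that delete some edges and add others \emph{simultaneously},
for instance by complementing the relation on a definable set of pairs. A program
cannot always imitate these, since its second instruction sees only what the first
has left. Theorem~\ref{th:pos} still holds if they are added. But they can change
infinitely many weights reversibly, and then our proof of Lemma~\ref{lem:amb} does
not apply. We do not know whether such operators capture $\HLE$ over all frames.

\end{document}
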